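# LIMIT LAWS OF THE POSTERIOR DISTRIBUTION FUNCTION OF THE MEAN OF A DIRICHLET PROCESS

Claude

*Autonomous unpublished manuscript*

Let $\mathscr M_n$ be the posterior distribution function of the mean of a Dirichlet process whose parameter has a finite logarithmic moment. Suppose that the observations are drawn independently from an arbitrary law $F$, and fix $x$ such that $F\ne\delta_x$. We prove that $\mathscr M_n(x)$ has a limit law not concentrated on $\{0,1\}$ if and only if the sums $\sum_1^n(X_i-x)$, suitably scaled, converge to a strictly stable law charging both half-lines. The limit is then a beta law. Moreover, equal-tailed credible intervals of all levels cover $x$ asymptotically with at least their nominal probability if and only if $F$ has mean $x$ and belongs to the domain of attraction of the normal law.

*AMS subject classifications.* Primary 62G20, 60F05; secondary 62F15, 60G51.

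*Key words and phrases.* Dirichlet process, coverage of credible intervals, domain of attraction, generalized Stieltjes transform, Wiener–Hopf factorization.

## 0. Introduction

Let $\chi$ be a Dirichlet process on $\mathbb R$ with parameter $\alpha$, and put $Y=\int y\,\chi(dy)$. Given $X_1,\dots,X_n$, the process is again Dirichlet, with parameter $\alpha+\sum_1^n\delta_{X_i}$ [Ferguson (1973)]. Cifarelli and Regazzini (1990) computed the resulting distribution function $\mathscr M_n$ of $Y$, for use in inference about the mean of a population. Here we determine the populations for which that inference is right in repeated sampling.

Let the $X_i$ be independent with law $F$, fix $x\in\mathbb R$, and set $U_n=\mathscr M_n(x)$. The credible interval
$$C_n(\gamma)=\{y:\gamma<\mathscr M_n(y)<1-\gamma\},\qquad 0<\gamma<\tfrac12,$$
has nominal level $1-2\gamma$, and it covers $x$ exactly when $\gamma<U_n<1-\gamma$. The question therefore concerns the law of $U_n$.

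The exact theory of random means has been carried much further; see Lijoi and Regazzini (2004) and Dolera and Favaro (2026). It describes the posterior for a given sample. Under repeated sampling with finite variance, the posterior is asymptotically normal [Lo (1987), Ray and van der Vaart (2021)], so that $U_n$ is asymptotically uniform at the true mean. For nonnegative observations with mean $x$ and $\alpha=\delta_0$, Vlassis and Thomas (2026) proved the one-sided bound $P(U_n\le\gamma)\le\gamma$ for every $n$. These are sufficient conditions.

For Efron's bootstrap, heavy tails produce random limit distributions [Athreya (1987), Knight (1989)], and necessary conditions for a nonrandom limit were given by Giné and Zinn (1989) and Hall (1990). Results of this type do not decide coverage, since a random limit distribution can still yield uniform tail probabilities [Cavaliere and Georgiev (2020)]. The closest precedent is the problem raised by Logan, Mallows, Rice and Shepp (1973) for Student's statistic. Giné, Götze and Mason (1997) found all populations for which that statistic is asymptotically standard normal, and Chistyakov and Götze (2004) treated general limits.

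We solve the corresponding problem for the Dirichlet posterior. Up to scale, the strictly stable laws charging both half-lines have characteristic functions $\exp(-\psi_{a,b})$, where
$$\psi_{a,b}(\xi)=(i\xi)^a(-i\xi)^b,\qquad 0<a,b\le1 .$$
The index is $p=a+b$, and the negative half-line has mass $a/p$ [Zolotarev (1986)].

CONDITION D$(a,b)$. For some $r_n>0$, the sums $r_n^{-1}\sum_1^n(X_i-x)$ converge in distribution to the law with characteristic function $\exp(-\psi_{a,b})$.

Condition D$(1,1)$ says that $F$ has mean $x$ and belongs to the domain of attraction of the normal law.

Our principal result is a converse theorem. Assume only that $F\neq\delta_x$ and that $Y$ exists under the prior. If $U_n$ has any limit law not concentrated on $\{0,1\}$, then some D$(a,b)$ must hold. In turn, D$(a,b)$ gives the limit Beta$(a,b)$. We also prove, without assuming that $U_n$ converges, that whenever D$(1,1)$ fails there is $s<1$ such that $\limsup_nP\{x\notin C_n(\gamma)\}\ge\gamma^s$ for all small $\gamma$.

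Section 1 associates with each Lévy process an analogue $V_t$ of $U_n$. Section 2 contains the central argument: if the law of $V_t$ does not depend on $t$, its two tails force two power functions to be harmonic for the process, and this forces stability. Section 3 identifies the law of $V_t$ in the stable case. The theorems are proved in Section 4 and applied in Section 5.

## 1. Preliminaries

Throughout, $\alpha$ is a finite measure satisfying

CONDITION $(*)$. $\int\log(1+|y|)\,\alpha(dy)<\infty$.

This is the condition for $Y$ to exist [Feigin and Tweedie (1989)]. We admit $\alpha=0$, which gives the Bayesian bootstrap of Rubin (1981). In the proofs we translate so that $x=0$. The letter $X$ denotes a variable with law $F$, and $C$ denotes various constants. The gamma representation of the posterior gives
$$U_n=P\Big(R+\sum_1^nE_iX_i\le0\ \Big|\ X_1,\dots,X_n\Big).\tag{1.1}$$
Here the $E_i$ are standard exponential variables, and $R$ is the integral of $y$ against a gamma process with shape $\alpha$. These variables are independent of each other and of the sample.

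Let $\tau(y)=\max\{-1,\min(y,1)\}$. For a Lévy process $S$ with triplet $(d,\sigma^2,\nu)$, write
$$\mathscr L\phi=d\phi'(0)+\tfrac12\sigma^2\phi''(0)+\int\{\phi(y)-\phi(0)-\phi'(0)\tau(y)\}\,\nu(dy).$$
Its exponent is $\psi(\xi)=-\mathscr L e^{i\xi\,\cdot}$. We call $S$ *compound Poisson* if $\sigma=0$, $\nu$ is finite and $d=\int\tau\,d\nu$; the null process is included.

Attach an independent standard exponential variable $E_\Delta$ to each jump $\Delta$ of $S$, let $W$ be an independent Brownian motion, and define
$$Z_t=S_t+\sigma W_t+\sum\Delta\,(E_\Delta-1),\qquad V_t=P(Z_t\le0\mid S).\tag{1.2}$$
Sums and products over $\Delta$ refer to the jumps in $[0,t]$. The series converges because $\sum\Delta^2<\infty$. If $\sigma=0$ and $\int|\tau|\,d\nu<\infty$, then
$$Z_t=\Big(d-\int\tau\,d\nu\Big)t+\sum\Delta E_\Delta .\tag{1.3}$$
Given $S$, the law of $Z_t$ is a limit of convolutions of log-concave laws. Hence it is a point mass or has a log-concave density.

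LEMMA 1. *Let $n_j,r_j\to\infty$, and allow $F$ to depend on $j$. Suppose that $\psi_j(\xi)=n_j(1-\mathbb Ee^{i\xi X/r_j})$ converges pointwise to the exponent $\psi$ of a Lévy process which is not compound Poisson. Then $U_{\lfloor n_jt\rfloor}\Rightarrow V_t$ for every $t>0$.*

PROOF. The convergence is locally uniform and $|\psi_j|^{1/2}$ is subadditive, so $|\psi_j(\xi)|\le C(1+\xi^2)$. Take $k$ copies of the sum in (1.1), independent given the sample, and divide them by $r_j$. Their joint characteristic function is
$$\Big\{1-n_j^{-1}\,\mathbb E\psi_j\Big(\sum_1^k\xi_lE_l\Big)\Big\}^{\lfloor n_jt\rfloor}+o(1)\ \longrightarrow\ \exp\Big\{-t\,\mathbb E\psi\Big(\sum_1^k\xi_lE_l\Big)\Big\}.\tag{1.4}$$
By the exponential formula for Poisson processes, the limit is the characteristic function of $k$ copies of $Z_t$ that are independent given $S$.

Now $P(Z_t=0)=0$. If $\sigma>0$ or $\nu$ is infinite, this follows from Sato (1999), Theorem 27.4. Otherwise it follows from (1.3), where the drift is not zero. Thus the probability that all $k$ copies are nonpositive converges, which means that $\mathbb EU_{\lfloor n_jt\rfloor}^k\to\mathbb EV_t^k$. □

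The first part of the next lemma is a reverse Chernoff bound; compare Brazitikos and Chasapis (2024).

LEMMA 2. *Let $Z$ have a log-concave density $f$ and distribution function $G$, with $u=G(0)\in[m,1-m]$ for some $m>0$. Put $\beta=f(0)/u$. Then:*

(i) $1/\mathbb Ee^{-\lambda Z}\ge(1-\lambda/\beta)\,u^{-\lambda/\beta}$ *for* $0<\lambda<\beta$;

(ii) $\sup f\le f(0)/m$, *and* $|G(y)-u-f(0)y|\le f(0)^2y^2/(2m^2)$ *for all $y$.*

PROOF. Concavity of $\log G$ gives $e^{-\beta Z}\le u/G(Z)$. Since $G(Z)$ is uniform, (i) follows.

The function $f\circ G^{-1}$ is concave and nonnegative on $(0,1)$. Consequently $f\le f(0)/m$, and
$$|f(y)-f(0)|\le f(0)|G(y)-u|/m\le f(0)^2|y|/m^2 .$$
Integration gives (ii). □

We shall use the Wiener–Hopf factorization in the following form [Bertoin (1996), Chapter VI]. Suppose that $S$ is not compound Poisson. Let $M_q$ and $-I_q$ be its supremum and infimum up to an independent exponential time $e_q$ of rate $q$. Then $S_{e_q}+I_q$ is independent of $I_q$ and is distributed as $M_q$. The ladder exponents $\kappa_\pm(q,\theta)$ are continuous for $q\ge0$, $\operatorname{Re}\theta\ge0$, analytic for $\operatorname{Re}\theta>0$, and positive for $\theta>0$. They satisfy
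$$\mathbb Ee^{-\theta M_q}=\frac{\kappa_+(q,0)}{\kappa_+(q,\theta)},\qquad \mathbb Ee^{-\theta I_q}=\frac{\kappa_-(q,0)}{\kappa_-(q,\theta)},\qquad \psi(\xi)=C\kappa_+(0,-i\xi)\,\kappa_-(0,i\xi).\tag{1.5}$$

## 2. Lévy processes for which the law of $V_t$ does not depend on $t$

In this section we assume

CONDITION (S). $V_t$ has the same law $\Pi$ for all $t>0$, and $\Pi((0,1))=1$.

Then $Z_t$ has a conditional density, and replacing $S$ by $-S$ replaces $V_t$ by $1-V_t$. By (1.3), $S$ is not monotone. Moreover,
$$\sigma>0\quad\text{or}\quad\nu(\mathbb R)=\infty,\tag{2.1}$$
since otherwise $V_t\in\{0,1\}$ on the event that no jump has occurred. Define
$$a=\sup\Big\{s\ge0:\int u^{-s}\,\Pi(du)<\infty\Big\},\qquad b=\sup\Big\{s\ge0:\int(1-u)^{-s}\,\Pi(du)<\infty\Big\}.\tag{2.2}$$

Our tool is the functional
$$L_t(\lambda)=\frac1{\mathbb E(e^{-\lambda Z_t}\mid S)}=e^{\lambda S_t-\sigma^2\lambda^2t/2}\prod(1+\lambda\Delta)_+\,e^{-\lambda\Delta}.$$
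It is the continuous-time form of the product occurring in Owen's (1988) empirical likelihood. For $s>0$, the exponential formula gives
$$\mathbb EL_t(\lambda)^s=e^{tK(\lambda,s)},\qquad K(\lambda,s)=\mathscr L(1+\lambda\,\cdot)_+^s\in(-\infty,\infty].\tag{2.3}$$
For $\lambda>0$ we have $V_t\le1/L_t(\lambda)$. Hence, when $0<s<a$, the expectation in (2.3) stays bounded as $t\to\infty$, and
$$K(\lambda,s)\le0\qquad(\lambda>0,\ 0<s<a).\tag{2.4}$$
The next lemma supplies an inequality in the opposite direction.

LEMMA 3. *Assume* (S). *Let $s_0>a$ satisfy $\int_1^\infty y^{s_0}\nu(dy)<\infty$. Let $\eta,\lambda_0>0$ be such that $K(\lambda_0,s_1)<-a\eta$ for some $s_1>0$. Then there is $\lambda\in(0,2\lambda_0]$ for which*
$$K(\lambda,s)\ge(s-a)\eta\qquad\text{for all }s\in(0,s_0].\tag{2.5}$$

PROOF. Suppose that there is no such $\lambda$. We show that, for some $\varepsilon>0$,
$$P(V_t\le e^{-\eta t})\le Ce^{-(a+\varepsilon)\eta t}\qquad(t>0).\tag{2.6}$$
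By (S), this contradicts the definition of $a$. Let $\beta$ be the random quantity obtained by applying Lemma 2 to $Z_t$ given $S$. We divide the event in (2.6) according to the value of $\beta$.

*Large values.* If $\beta>2\lambda_0$, Lemma 2(i) gives $L_t(\lambda_0)\ge\frac12$. This has probability at most $2^{s_1}e^{tK(\lambda_0,s_1)}$.

*Small values.* Choose $\theta<1$ with $\theta s_0>a$. Let $S'$ be $S$ with its jumps of modulus greater than 1 removed. If $V_t\le e^{-\eta t}$ and $\beta<c$, then
$$(1-\theta)e^{\theta\eta t}\le L_t(\theta\beta)\le e^{c(S'_t)_+}\prod_{\Delta>1}(1+c\Delta).$$
The moment of order $s_0$ of the right-hand side is at most $2e^{t\varepsilon(c)}$, where $\varepsilon(c)\to0$ as $c\to0$. Fix $c<\lambda_0$ with $\varepsilon(c)<(\theta s_0-a)\eta$. Markov's inequality gives a bound of the form (2.6).

*Intermediate values.* Let $\beta_0\in[c,2\lambda_0]$. By supposition, $K(\beta_0,s)<(s-a)\eta$ for some $s\le s_0$. Since $K(\cdot,s)$ is continuous, there are $0<\lambda<\lambda'<\beta_0<\lambda''$ with
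$$K(\lambda,s)<(s\lambda/\lambda''-a)\eta .$$
If $V_t\le e^{-\eta t}$ and $\beta\in(\lambda',\lambda'')$, then $L_t(\lambda)\ge(1-\lambda/\lambda')e^{\eta t\lambda/\lambda''}$. Markov's inequality again gives a bound of the form (2.6). Finitely many such intervals cover $[c,2\lambda_0]$. □

PROPOSITION 1. *Assume* (S), *and let $\int_{|y|>1}|y|^\delta\nu(dy)<\infty$ for some $\delta>0$. Then the numbers* (2.2) *belong to $(0,1]$, and $\psi$ is a positive multiple of $\psi_{a,b}$.*

PROOF. Each assertion about $a$ has a counterpart for $b$, obtained by changing the sign of $S$.

*Step 1: $a\le1$.* Otherwise (2.4) holds for some $s>1$, so that
$$d+\tfrac12(s-1)\sigma^2\lambda+\int\Big\{\frac{(1+\lambda y)_+^s-1}{s\lambda}-\tau(y)\Big\}\nu(dy)\le0\qquad(\lambda>0).$$
As $\lambda\uparrow\infty$, the integrand increases to $+\infty$ for $y>0$ and to $|\tau(y)|$ for $y<0$. Therefore $\sigma=0$, $\nu((0,\infty))=0$ and $d+\int|\tau|\,d\nu\le0$. This makes $S$ nonincreasing, which is excluded.

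*Step 2: $a>0$.* We first find $\lambda_0,s_1>0$ with $K(\lambda_0,s_1)<0$. If $\nu$ charges the negative half-line, it suffices to note that $K(\lambda,0+)=-\nu((-\infty,-1/\lambda])$. If it does not, then
$$\lim_{s\downarrow0}\frac{K(\lambda,s)}{s\lambda}=d-\tfrac12\sigma^2\lambda+\int\Big\{\frac{\log(1+\lambda y)}\lambda-\tau(y)\Big\}\nu(dy).$$
By monotone convergence this is negative for large $\lambda$, since $S$ is not nondecreasing.

If $a=0$, Lemma 3 now applies with $s_0=\delta$ and every $\eta>0$. It makes the continuous function $K(\cdot,\delta)$ unbounded on $[0,2\lambda_0]$, which is impossible.

*Step 3: the tail of $\nu$.* Put $p=a+b$. By (2.4) and Fatou's lemma,
$$K(\lambda,a)\le0,\qquad K(-\lambda,b)\le0\qquad(\lambda>0).\tag{2.7}$$
Consider
$$H_r(y)=\int_0^r(c+y)_+^a\,d(c^b)+\int_0^r(c-y)_+^b\,d(c^a)-r^p=r^pH_1(y/r).$$
Integration by parts gives
$$H_1(y)=\int_0^1\{(c+y)^a-1\}_+\,d(c^b)\qquad(y\ge0).$$
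The same formula, with $a$ and $b$ interchanged, gives $H_1(-y)$. Thus $H_1$ increases strictly with $|y|$ on each half-line, and $H_1(y)=\frac12aby^2+O(|y|^3)$ at the origin. It is $\nu$-integrable, because (2.7) ensures that the required moments of $\nu$ are finite. For $r>1$, Fubini's theorem and (2.7) yield
$$\mathscr LH_r-\mathscr LH_1=\int_1^rc^aK(1/c,a)\,d(c^b)+\int_1^rc^bK(-1/c,b)\,d(c^a)\le0 .$$
On the other hand, $\mathscr LH_r\ge r^p\min\{H_1(1),H_1(-1)\}\,\nu(|y|\ge r)$. Hence $\nu(|y|\ge r)=O(r^{-p})$, and any $s_0\in(a,p)$ is admissible in Lemma 3.

*Step 4: equality holds in* (2.7). For $0<s<p$, put
$$J(\lambda,s)=s^2\frac{\partial}{\partial s}\frac{K(\lambda,s)}s=\tfrac12s^2\sigma^2\lambda^2+\int(w\log w-w+1)\,\nu(dy),\qquad w=(1+\lambda y)_+^s .$$
As $\lambda>0$ increases, $w$ moves away from 1 for each $y\ne0$. By (2.1), $J(\cdot,s)$ is therefore positive, strictly increasing and unbounded. In particular,
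$$\frac{K(\lambda,a/2)}{a/2}\le-\int_{a/2}^a\frac{J(\lambda,s)}{s^2}\,ds\longrightarrow-\infty\qquad(\lambda\to\infty).$$
So Lemma 3 applies for every $\eta>0$. The resulting $\lambda$ satisfies both (2.5) and (2.7). It follows that $K(\lambda,a)=0$ and $\partial_sK(\lambda,a)=\eta$, whence $J(\lambda,a)=a\eta$.

Given any $\lambda_1>0$, choose $\eta=J(\lambda_1,a)/a$. Strict monotonicity of $J$ forces $\lambda=\lambda_1$. Thus $K(\lambda_1,a)=0$ for every $\lambda_1>0$.

*Step 5: stability.* By Step 4, the generator of $S$ applied to $y_+^a$ vanishes on $(0,\infty)$. The connection between such functions and ladder heights is due to Silverstein (1980); in our case a direct argument suffices.

For $c>\varepsilon\ge0$, let $T_\varepsilon=\inf\{t:c+S_t\le\varepsilon\}$. When $\varepsilon>0$, Itô's formula shows that $(c+S_{t\wedge T_\varepsilon})_+^a$ is a local martingale. It is a martingale, since $\sup_{u\le t}|S_u|^a$ is integrable by Step 3 and Sato (1999), Theorems 25.3 and 25.18. Quasi-left-continuity and dominated convergence extend this to $\varepsilon=0$.

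A nonnegative martingale has a finite limit, so $S$ cannot drift to $+\infty$. By symmetry it cannot drift to $-\infty$, and hence it oscillates. Evaluating the martingale at $e_q$, we obtain
$$c^a=\mathbb E\{(c-I_q+M_q')^a;\ I_q<c\},$$
where $M_q'$ is an independent copy of $M_q$. With $m_q=\mathbb EM_q^a$, this gives
$$m_qP(I_q<c)\le c^a\le(m_q+c^a)P(I_q<c).$$
As $q\to0$, oscillation implies $P(I_q<c)\to0$, and so $m_qP(I_q<c)\to c^a$. By dominated convergence,
$$m_q\,\mathbb Ee^{-\theta I_q}\to\Gamma(1+a)\theta^{-a}\qquad(\theta>0).$$
According to (1.5), $\kappa_-(0,\theta)$ is proportional to $\theta^a$. Likewise $\kappa_+(0,\theta)$ is proportional to $\theta^b$, and the last identity in (1.5) completes the proof. □

## 3. The generalized Stieltjes transform of order $p$ of $V_1$

Cifarelli and Regazzini worked with the Stieltjes transform whose order is the total mass of $\alpha$. For the sampling law, the appropriate order is the index of stability.

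PROPOSITION 2. *If $\psi$ is a positive multiple of $\psi_{a,b}$, with $0<a,b\le1$, then $V_1$ has the law* Beta$(a,b)$.

PROOF. If $p=a+b=2$, then $V_1=\Phi(-S_1/\sigma)$ is uniform. Let $p<2$. Then $\sigma=0$, and $\nu$ has a density $\varrho(y)=c_\pm|y|^{-1-p}$ on the two half-lines. Strict stability gives, for every $\delta>0$,
$$\psi(\xi)=-i\xi d_\delta+\int(1-e^{i\xi y}+i\xi y1_{\{|y|\le\delta\}})\varrho(y)\,dy,\qquad d_\delta=d_1\delta^{1-p}.\tag{3.1}$$
Fix a smooth real function $g$ supported in $[2m,1-2m]$, where $0<m<\frac14$, and put
$$A_\delta g(v)=\int_{|w|>\delta}g(v-w)\,w\varrho(w)\,dw+d_\delta\,g(v).$$
As $\delta\to0$, this converges to a bounded continuous function $Ag$, and $|A_\delta g-Ag|\le C\delta^{2-p}$. We first prove that
$$\mathbb E\,Ag(V_1)=0.\tag{3.2}$$

Let $\omega=\{y_1,\dots,y_N\}$ be a Poisson process with intensity $\varrho$ on $\{|y|>\varepsilon\}$. For fixed $\omega$, set
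$$Z=d_\varepsilon+\sum y_jE_j,\qquad u=u(\omega)=P(Z\le0).$$
When $0<u<1$, let $f=f(\omega)$ be the density of $Z$ at 0. The moment argument of Lemma 1 shows that $u(\omega)\Rightarrow V_1$ as $\varepsilon\to0$.

The function $u$ is smooth and nonincreasing in each $y_j\ne0$. It satisfies
$$\sum_jy_j\frac{\partial u}{\partial y_j}=d_\varepsilon f,\qquad\qquad u(\omega)-u(\omega\cup\{y\})=y\,f(\omega\cup\{y\}),\tag{3.3}$$
whenever the value of $f$ involved is defined. The first identity comes from multiplying all the $y_j$ by a common factor. For $y>0$, both sides of the second equal $\mathbb E(e^{Z/y};Z\le0)$, and the case $y<0$ is symmetric. The second identity is a form of the B-spline recurrence [cf. de Boor (1972)].

Mecke's formula states that $\mathbb E\sum_j\Theta(\omega,y_j)=\mathbb E\int_{|y|>\varepsilon}\Theta(\omega\cup\{y\},y)\varrho(y)\,dy$ [Last and Penrose (2018), Theorem 4.1]. Apply it to
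$$\Theta(\omega,y_j)=-g(u)f^{-p}\,y_j\,\partial u/\partial y_j ,$$
and substitute $w=u(\omega)-u(\omega\cup\{y\})$ in the inner integral. By (3.3) and homogeneity, $f(\omega\cup\{y\})^{-p}y\varrho(y)=w\varrho(w)$. Write $w_\pm=|u(\omega)-u(\omega\cup\{\pm\varepsilon\})|$ and $\delta=\varepsilon f(\omega)$. Since $d_\varepsilon f^{1-p}=d_\delta$, we obtain
$$\mathbb ED=0,\qquad D=\int_{w\notin[-w_-,w_+]}g(u-w)\,w\varrho(w)\,dw+d_\delta\,g(u).\tag{3.4}$$

We now check absolute integrability and compare $D$ with $Ag(u)$. The density of $Z$ is at most $1/\max|y_j|$. Hence, for nonempty $\omega$, the numbers $\delta$ and $w_\pm$ are at most $\varepsilon/\max|y_j|$. This ratio is less than 1 and tends to 0 in probability, while $P(\omega=\emptyset)\to0$.

If $u\notin[m,1-m]$, only $|w|\ge m$ contributes to (3.4). The absolute integral is then bounded, and $D=Ag(u)$ as soon as $w_\pm<m$.

If $u\in[m,1-m]$, Lemma 2(ii) gives $|w_\pm-\delta|\le\delta^2/m^2$. The same estimate for smaller added points, together with monotonicity, gives $w_\pm\ge m^2\delta/4$. Therefore $|D-Ag(u)|\le C\delta^{2-p}$, and the absolute integral is at most $C\delta^{-p/2}$. The latter has finite expectation, since Lemma 2(ii) and Markov's inequality give $1/f\le8\sum|y_j|/m$.

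This justifies (3.4). Bounded convergence then yields (3.2).

To solve (3.2), let $\hat g(\xi)=\int e^{i\xi v}g(v)\,dv$. Differentiating (3.1) in the sense of tempered distributions, we find
$$Ag(v)=\frac1{2\pi}\int i\psi'(\xi)\,\hat g(\xi)\,e^{-i\xi v}\,d\xi .$$
For $\xi>0$, $\psi'(\xi)$ is a positive multiple of $e^{i\pi(a-b)/2}\xi^{p-1}$. For $\operatorname{Im}z>0$, with principal powers,
$$Q(z):=\mathbb E(z-V_1)^{-p}=\frac{e^{-i\pi p/2}}{\Gamma(p)}\int_0^\infty\xi^{p-1}\,\mathbb Ee^{i\xi(z-V_1)}\,d\xi .$$
Thus (3.2) says that the distributional boundary value of $e^{i\pi a}Q$ on $(0,1)$ is real. By the reflection principle for such boundary values [Hörmander (1990), Section 3.1], $e^{i\pi a}Q$ continues analytically across $(0,1)$ and is real there. Consequently
$$\Xi(z)=z^b(z-1)^aQ(z)$$
is real on all three components of $\mathbb R\setminus\{0,1\}$, and extends by reflection to $\mathbb C\setminus\{0,1\}$.

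Near 0 we have $|\Xi(z)|\le C|z|^b|\operatorname{Im}z|^{-p}$. Averaging $\log|\Xi|$ over the circle with center $z$ and radius $|z|/2$ improves this to $\Xi(z)=O(|z|^{-a})$. Similarly, $\Xi(z)=O(|z-1|^{-b})$ near 1. Since $a,b\le1$ and $p<2$, the function $\Xi$ has at most one pole, and that pole is simple. At infinity,
$$\Xi(z)=1+(p\,\mathbb EV_1-a)/z+O(z^{-2}).$$
By (1.4), $Z_1$ has exponent $\Gamma(1+p)\psi$, so $\mathbb EV_1=a/p$. Hence there is no pole and $\Xi\equiv1$. Expanding $Q(z)=z^{-b}(z-1)^{-a}$ at infinity gives
$$\mathbb EV_1^k=\prod_{j=0}^{k-1}\frac{a+j}{a+b+j},$$
which are the moments of Beta$(a,b)$. □

The same beta distribution function gives the probability that the stable process, started in $(0,1)$, leaves that interval upward [Rogozin (1972)]. Relation (3.2) is a weak form of the equation for that exit probability.

## 4. The limit laws of $\mathscr M_n(x)$

We return to an arbitrary $F\ne\delta_0$. Put $\bar F(r)=P(|X|>r)$ and, in the manner of Pruitt (1981),
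$$h(r)=\mathbb E\tau(X/r)^2+|\mathbb E\tau(X/r)| .$$
The function $h$ is positive and continuous, dominates $\bar F$, and vanishes at infinity. Define
$$\bar d_r=\mathbb E\tau(X/r)/h(r),\qquad \mu_r(dy)=\tau(y)^2P(X/r\in dy)/h(r),$$
so that $|\bar d_r|+\mu_r(\mathbb R)=1$. Every sequence $r_j\to\infty$ has a subsequence along which $(\bar d_{r_j},\mu_{r_j})$ converges, weakly on $[-\infty,\infty]$, to a *limit point* $(\bar d,\mu)$.

With a limit point we associate the number $k=\mu(\{\pm\infty\})$ and the Lévy process $S$ given by
$$d=\bar d-\mu(\{\infty\})+\mu(\{-\infty\}),\qquad\sigma^2=\mu(\{0\}),\qquad\nu=\tau^{-2}\mu\ \text{ on }\mathbb R\setminus\{0\}.$$
We call the limit point *regular* if $k=0$ and $S$ is not compound Poisson. Write $n_j=1/h(r_j)$. The following remarks are direct consequences of weak convergence.

R$_1$. At a regular limit point Lemma 1 applies, so $U_{\lfloor n_jt\rfloor}\Rightarrow V_t$ for all $t>0$.

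R$_2$. At any limit point, let $c_j\to\infty$ slowly enough. Then $n_j\bar F(c_jr_j)\to k$. For $F$ conditioned on $\{|X|\le c_jr_j\}$, the functions $\psi_j$ of Lemma 1 converge to the exponent of $S$.

R$_3$. For each $c>0$, the ratio $h(cr_j)/h(r_j)$ has a limit $h_*(c)$. If $k=0$, then $h_*(c)\to0$ as $c\to\infty$. If $S$ is compound Poisson, then $h_*$ is bounded on $(0,\infty)$.

LEMMA 4. *If some limit point is not regular, there is $c>0$ such that $\limsup_nP\{U_n\notin(\gamma,1-\gamma)\}\ge c$ for every $\gamma\in(0,\frac12)$.*

PROOF. Suppose first that $k>0$, and take $c_j$ as in R$_2$. With probability tending to $ke^{-k}$, exactly one of the first $\lfloor n_j\rfloor$ observations exceeds $c_jr_j$ in modulus. The sum of the other terms in (1.1), divided by $r_j$, is tight. On this event, therefore, $\min(U_{\lfloor n_j\rfloor},1-U_{\lfloor n_j\rfloor})\to0$ in probability.

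If $k=0$ and $S$ is compound Poisson, the normalization implies $\nu\ne0$. Let now $c_j\to0$ so slowly that $n_jP(X/r_j\in\cdot)$, restricted to $\{|y|>c_j\}$, converges weakly to $\nu$. The terms $E_iX_i/r_j$ with $|X_i|\le c_jr_j$ have a sum whose mean and variance tend to 0. With probability tending to $\nu(\mathbb R)e^{-\nu(\mathbb R)}$, there is exactly one further term, and it is of exact order 1. The conclusion is the same. □

LEMMA 5. *If $U_n\Rightarrow\Pi$ and $\Pi((0,1))>0$, then $\Pi((0,1))=1$.*

PROOF. By symmetry, it suffices to derive a contradiction from $q:=\Pi(\{0\})\in(0,1)$.

*Step 1: at every limit point, $S$ is compound Poisson.* Suppose that it is not. By R$_2$ and Lemma 1, $\Pi\ge e^{-kt}P(V_t\in\cdot)$. Hence $P(V_t=0)\to q$ as $t\to0$.

Given $S$, the essential infimum of $Z_t$ is $-\infty$ if $\sigma>0$ or a negative jump has occurred; otherwise it is $S_t-\sum\Delta$. So $q>0$ requires
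$$\sigma=0,\qquad\nu((-\infty,0))<\infty,\qquad\int|\tau|\,d\nu<\infty,\qquad d\ge\int\tau\,d\nu .$$
As $S$ is not compound Poisson, (1.3) then gives $V_t=0$ whenever no negative jump has occurred. This implies $q=1$, a contradiction.

*Step 2: small observations are negligible.* We claim that $h\le C\bar F$ for large $r$. Otherwise there is a limit point with $\mu$ carried by $[-1,1]$, and $\nu\ne0$ by Step 1. Replacing $r_j$ by $cr_j$ gives a limit point whose measure is carried by $[-1/c,1/c]$. The set of limit points is closed, so there is one whose measure is carried by $\{0\}$. It satisfies $|d|+\sigma^2=1$, contrary to Step 1. In particular, $\bar F>0$ everywhere.

Next, there is $c_0>0$ such that every large $r$ admits $c\in[c_0,\frac12]$ with $h(cr)\le c^{-1/2}h(r)$. Indeed, otherwise some $h_*$ would be unbounded, contrary to R$_3$. Iterating this inequality and using the monotonicity of $\bar F$, we find $r_0$ such that
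$$\bar F(y)\le C(r/y)^{1/2}\bar F(r)\qquad(0<y\le r,\ r\ge r_0).\tag{4.1}$$

Let $X_n^*=\max_{i\le n}|X_i|$. For $\delta\le1$, let $B_n(\delta)$ be the sum of those ratios $|X_i|/X_n^*$ which do not exceed $\delta$, one maximal term being omitted. Put
$$\ell_\delta(r)=\mathbb E(|X|/r;\ |X|\le\delta r).$$
By (4.1), $\ell_\delta(r)\le C\delta^{1/2}\bar F(r)$ for $r\ge r_0$. Condition each term on the other observations, and use $\mathbb E\bar F(X^*_{n-1})\le1/n$. This gives
$$\mathbb E\{B_n(\delta);X_n^*\ge r_0\}\le n\,\mathbb E\{\ell_\delta(X^*_{n-1});X_{n-1}^*\ge r_0\}\le C\delta^{1/2}.\tag{4.2}$$

For $\delta<1$, let $A_n(\delta)=\{\min_{i\le n}X_i\ge-\delta X_n^*\}$. From (1.1), Markov's inequality and Jensen's inequality,
$$U_n\le B_n(\delta)+o_P(1)\ \text{ on }A_n(\delta),\qquad U_n\ge e^{-(1+B_n(1))/\delta}-o_P(1)\ \text{ off }A_n(\delta).$$
Together with (4.2), these bounds yield
$$\lim_{\delta\to0}\limsup_{n\to\infty}|P(A_n(\delta))-q|=0.\tag{4.3}$$

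*Step 3: the tails vary slowly.* Realize $X$ as a function of a uniform variable $w$, so that $\max(\delta X,-X)$ is nonincreasing in $w$ and positive values come first among ties. Let $g_\delta(w)$ be the indicator of $X>0$. Then
$$P(A_n(\delta))=\int_0^1n(1-w)^{n-1}g_\delta(w)\,dw+o(1).$$
Also, $\int_0^{w}g_\delta=P(X>r/\delta)$ at the point $w=w_\delta(r):=P(X>r/\delta)+P(X<-r)$.

Let $\delta_j\to0$, and let $w_j\to0$ sufficiently fast. By (4.3), any weak-$*$ limit $g$ of $g_{\delta_j}(w_j\,\cdot)$ satisfies $\int_0^\infty te^{-tw}g(w)\,dw=q$ for all $t>0$. Hence $g=q$ almost everywhere. It follows that
$$\lim_{\delta\to0}\limsup_{r\to\infty}\Big|\frac{P(X<-r)}{P(X>r/\delta)}-\frac{1-q}q\Big|=0 .$$
Comparing $(r,\delta)$ with $(2r,2\delta)$, and then with $(r,\delta/2)$, shows that both tails of $F$ are slowly varying.

Therefore $\ell_1(r)=o(\bar F(r))$, and the first inequality in (4.2) gives $B_n(1)\to0$ in probability, as in Darling (1952). A single observation then determines the sign in (1.1). Thus $\Pi((0,1))=0$, which is the desired contradiction. □

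We can now prove the main result.

THEOREM 1. *Let $\alpha$ satisfy Condition $(*)$, let $x\in\mathbb R$, and let $X_1,X_2,\dots$ be independent with law $F\ne\delta_x$. The following are equivalent:*

(i) *$\mathscr M_n(x)$ converges in distribution to a law $\Pi$ which is not concentrated on $\{0,1\}$;*

(ii) *Condition* D$(a,b)$ *holds for some $a,b\in(0,1]$.*

*In that case $\Pi=\mathrm{Beta}(a,b)$.*

PROOF. Under (ii), $r_n\to\infty$ and $n(1-\mathbb Ee^{i\xi X/r_n})\to\psi_{a,b}(\xi)$ [Feller (1971), Section XVII.1]. Lemma 1 and Proposition 2 give $U_n\Rightarrow\mathrm{Beta}(a,b)$.

Assume (i). By Lemma 5, $\Pi((0,1))=1$, so all limit points are regular by Lemma 4. By R$_1$, each of them satisfies Condition (S) with this same $\Pi$.

We check the moment assumption of Proposition 1. There is $c_0$ such that every large $r$ admits $c\in[2,c_0]$ with $h(cr)\le h(r)/2$. Otherwise some limit point would have $h_*\ge\frac12$ on $[2,\infty)$, contrary to R$_3$. Iteration gives $\bar F(c_0^ir)\le2^{-i}h(r)$ for large $r$ and all $i\ge1$. Hence $\nu(|y|>c_0^i)\le2^{-i}$ at every limit point, which suffices.

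By Proposition 1, every limit point has exponent $C\psi_{a,b}$. The numbers $a,b$ are determined by $\Pi$ through (2.2), and $C$ is determined by the normalization of $(\bar d,\mu)$. The limit point is therefore unique, and
$$(1-\mathbb Ee^{i\xi X/r})/h(r)\to C\psi_{a,b}(\xi)\qquad(r\to\infty).$$
Choosing $r_n\to\infty$ with $Cnh(r_n)=1$ for large $n$ proves D$(a,b)$. □

For the coverage of credible intervals, no convergence need be assumed.

THEOREM 2. *Let $\alpha$, $x$ and $F$ be as in Theorem 1. If $F$ has mean $x$ and belongs to the domain of attraction of the normal law, then $P\{x\in C_n(\gamma)\}\to1-2\gamma$ for every $\gamma\in(0,\frac12)$. In every other case there are $s<1$ and $\gamma_0>0$ such that*
$$\limsup_{n\to\infty}P\{x\notin C_n(\gamma)\}\ge\gamma^s\qquad(0<\gamma<\gamma_0).\tag{4.4}$$

PROOF. The first assertion is the case $a=b=1$ of Theorem 1.

Suppose that D$(1,1)$ fails. Then there is a limit point other than $(0,\delta_0)$. If it is not regular, Lemma 4 gives (4.4). If it is regular, note that
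$$K(\lambda,1)+K(-\lambda,1)=\int(|\lambda y|-1)_+\,\nu(dy).$$
This is positive for large $\lambda$ unless $\nu=0$, in which case $K(\lambda,1)=\lambda d$ with $d\neq0$. After a change of sign if necessary, $K(\lambda,1)>0$ for some $\lambda>0$. By Fatou's lemma, $K(\lambda,s)>0$ for some $s\in(0,1)$.

The variables $\log L_j(\lambda)$, $j=1,2,\dots$, form a random walk with steps $\zeta\in[-\infty,\infty)$, and $\mathbb Ee^{s\zeta}>1$. Choose $m$ so that the function $\phi(v)=\log\mathbb E(e^{v\zeta};|\zeta|\le m)$ is positive at $s$. Since $\phi$ is convex and $\phi(0)\le0$, we have $\phi'(s)\ge\phi(s)/s$. Put
$$\varepsilon=\phi(s)/(3s),\qquad\eta=\phi'(s)-\varepsilon>0 .$$
The law of large numbers under the tilted law gives, for large $j$,
$$P(V_j<e^{-\eta j})\ge P\{L_j(\lambda)>e^{\eta j}\}\ge\tfrac12e^{j\phi(s)-js(\eta+2\varepsilon)}\ge e^{-s\eta j}.$$
Take $j=\lceil\eta^{-1}\log(1/\gamma)\rceil$. By R$_1$, $\limsup_nP(U_n<\gamma)\ge e^{-s\eta}\gamma^s$ for all small $\gamma$. A slight increase of $s$ absorbs the constant. □

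COROLLARY 1. *Let $\varphi$ be measurable, with $\int\log(1+|\varphi|)\,d\alpha<\infty$ and $F\varphi^{-1}\ne\delta_x$. Then Theorems 1 and 2 hold for the posterior distribution function of $\int\varphi\,d\chi$, with $F\varphi^{-1}$ in place of $F$.*

Indeed, the image of a Dirichlet process under $\varphi$ is the Dirichlet process with the image parameter.

## 5. Applications of the previous results

The first application concerns populations having a mean $x$ and attracted to a stable law of index $p\in(1,2)$. Centering at the mean makes the limit strictly stable. Thus D$(a,b)$ holds with $a+b=p$, and
$$P\{x\in C_n(\gamma)\}\longrightarrow\frac1{B(a,b)}\int_\gamma^{1-\gamma}u^{a-1}(1-u)^{b-1}\,du<1-2\gamma .$$
The inequality holds at every level, because the beta density, symmetrized about $\frac12$, is strictly convex.

For nonnegative observations, $a=1$ and $b=p-1$, so the limit is $(1-\gamma)^{p-1}-\gamma^{p-1}$. For a Pareto population of index $3/2$, the 95% credible interval has limiting coverage $0.829$, whatever the prior parameter satisfying $(*)$.

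The second application is the correction of this defect. Let $B_{a,b}$ be the beta distribution function. Under D$(a,b)$, the interval
$$\{y:\gamma<B_{a,b}(\mathscr M_n(y))<1-\gamma\}$$
has limiting coverage $1-2\gamma$. It requires $a$ and $b$, but not the norming constants $r_n$.

Theorem 1 also shows that there are no other corrections of this form. Suppose that $G$ is an increasing homeomorphism of $[0,1]$ for which $G(\mathscr M_n(x))$ is asymptotically uniform. Then $G=B_{a,b}$ for some $a,b\in(0,1]$, and the population satisfies D$(a,b)$.

Finally, let $F$ be a Cauchy law, and denote its distribution function by the same letter. For every $x$, the variable $X-x$ is strictly stable of index 1 and is negative with probability $F(x)$. Hence
$$\mathscr M_n(x)\ \Rightarrow\ \mathrm{Beta}\big(F(x),\,1-F(x)\big)\qquad(x\in\mathbb R).$$
This is also the law of the mass assigned to $(-\infty,x]$ by a Dirichlet process with parameter $F$. At the center of the population it is the arcsine law, and the 95% credible interval contains the center with limiting probability $0.798$.

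## REFERENCES

ATHREYA, K. B. (1987). Bootstrap of the mean in the infinite variance case. *Ann. Statist.* **15** 724–731.

BERTOIN, J. (1996). *Lévy Processes.* Cambridge Univ. Press.

BRAZITIKOS, S. and CHASAPIS, G. (2024). Sharp estimates for the Cramér transform of log-concave measures and geometric applications. Preprint.

CAVALIERE, G. and GEORGIEV, I. (2020). Inference under random limit bootstrap measures. *Econometrica* **88** 2547–2574.

CHISTYAKOV, G. P. and GÖTZE, F. (2004). Limit distributions of Studentized means. *Ann. Probab.* **32** 28–77.

CIFARELLI, D. M. and REGAZZINI, E. (1990). Distribution functions of means of a Dirichlet process. *Ann. Statist.* **18** 429–442.

DARLING, D. A. (1952). The influence of the maximum term in the addition of independent random variables. *Trans. Amer. Math. Soc.* **73** 95–107.

DE BOOR, C. (1972). On calculating with B-splines. *J. Approx. Theory* **6** 50–62.

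DOLERA, E. and FAVARO, S. (2026). On the mean and variance of the Pitman–Yor process: Cifarelli–Regazzini-type identities and inversion formulas. arXiv:2608.10215.

FEIGIN, P. D. and TWEEDIE, R. L. (1989). Linear functionals and Markov chains associated with Dirichlet processes. *Math. Proc. Cambridge Philos. Soc.* **105** 579–585.

FELLER, W. (1971). *An Introduction to Probability Theory and Its Applications* **2**, 2nd ed. Wiley, New York.

FERGUSON, T. S. (1973). A Bayesian analysis of some nonparametric problems. *Ann. Statist.* **1** 209–230.

GINÉ, E., GÖTZE, F. and MASON, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? *Ann. Probab.* **25** 1514–1531.

GINÉ, E. and ZINN, J. (1989). Necessary conditions for the bootstrap of the mean. *Ann. Statist.* **17** 684–691.

HALL, P. (1990). Asymptotic properties of the bootstrap for heavy-tailed distributions. *Ann. Probab.* **18** 1342–1360.

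HÖRMANDER, L. (1990). *The Analysis of Linear Partial Differential Operators* **I**, 2nd ed. Springer, Berlin.

KNIGHT, K. (1989). On the bootstrap of the sample mean in the infinite variance case. *Ann. Statist.* **17** 1168–1175.

LAST, G. and PENROSE, M. (2018). *Lectures on the Poisson Process.* Cambridge Univ. Press.

LIJOI, A. and REGAZZINI, E. (2004). Means of a Dirichlet process and multiple hypergeometric functions. *Ann. Probab.* **32** 1469–1495.

LO, A. Y. (1987). A large sample study of the Bayesian bootstrap. *Ann. Statist.* **15** 360–375.

LOGAN, B. F., MALLOWS, C. L., RICE, S. O. and SHEPP, L. A. (1973). Limit distributions of self-normalized sums. *Ann. Probab.* **1** 788–809.

OWEN, A. B. (1988). Empirical likelihood ratio confidence intervals for a single functional. *Biometrika* **75** 237–249.

PRUITT, W. E. (1981). The growth of random walks and Lévy processes. *Ann. Probab.* **9** 948–956.

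RAY, K. and VAN DER VAART, A. (2021). On the Bernstein–von Mises theorem for the Dirichlet process. *Electron. J. Statist.* **15** 2224–2246.

ROGOZIN, B. A. (1972). The distribution of the first hit for stable and asymptotically stable walks on an interval. *Theory Probab. Appl.* **17** 332–338.

RUBIN, D. B. (1981). The Bayesian bootstrap. *Ann. Statist.* **9** 130–134.

SATO, K. (1999). *Lévy Processes and Infinitely Divisible Distributions.* Cambridge Univ. Press.

SILVERSTEIN, M. L. (1980). Classification of coharmonic and coinvariant functions for a Lévy process. *Ann. Probab.* **8** 539–575.

VLASSIS, N. and THOMAS, P. S. (2026). An exact distribution-free test for means of nonnegative random variables. Preprint.

ZOLOTAREV, V. M. (1986). *One-Dimensional Stable Distributions.* Amer. Math. Soc., Providence.
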